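\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm id}}
\newcommand{\dist}{\mathsf{d}}
\let\eps\varepsilon
\DeclareMathOperator{\Lip}{Lip}

\title{Learning Cournot-Nash and mean field equilibria:\\ monotone, potential or universal}
\author{Claude}
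\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines the externalities for which equilibria of games with a continuum of players can be learnt by best replies, whatever the individual costs. Fictitious play is known to approach the equilibria when the externality is monotone or has a potential. We prove that there is no other case, and that every other externality is universal: for suitable individual costs, fictitious play and damped best-reply iterations reproduce any prescribed ordinary differential equation with arbitrary precision. In particular, they can cycle or be chaotic. This alternative holds for Cournot-Nash games with a convolution kernel in any dimension. It also holds for second-order mean field games in dimension at least two, with a general non-local coupling and a fixed Hamiltonian.
\end{abstract}

\section{Introduction}

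Games with a continuum of players go back to Aumann~\cite{Aumann}, Schmeidler~\cite{Schmeidler} and Mas-Colell~\cite{MasColell}, and their dynamic version, mean field games, to Lasry and Lions~\cite{LL} and Huang, Malham\'e and Caines~\cite{HMC}. In the separable case, an agent pays an individual cost, which depends on her type and her own decision, together with an externality $\V[\nu]$ created by the distribution $\nu$ of all the decisions. At a Cournot-Nash equilibrium, the agents anticipate this distribution correctly. The usual justification of such foresight is learning: the agents reply optimally to a belief, observe the resulting distribution and move their belief towards it. This is also a standard way to compute equilibria. When the belief is the average of the past observations, the procedure is Brown's fictitious play~\cite{Brown}.
\smallskip

The outcome depends on the externality. The latter may be repulsive at some scales and attractive at others, and it need not be symmetric: a farm suffers from the plants located upwind, a driver from the cars ahead of her. Blanchet and Carlier treated symmetric interactions by means of a potential in~\cite{BC1}. In~\cite{BC2} they turned to the non-potential case, for which they proved uniqueness under the monotonicity condition of Lasry and Lions, and convergence of the best-reply iteration under convexity and smallness conditions. See~\cite{BZ} for a dynamic counterpart. Two structural conditions are now known to make fictitious play converge irrespective of the individual costs. One is the existence of a potential, see Cardaliaguet and Hadikhanloo~\cite{CH}. The other is monotonicity, see Hadikhanloo~\cite{Had} and~\cite{HS,Perrin}. Further convergence results rely on convexity~\cite{Meynard} or on an order structure~\cite{DFFN}, and thereby restrict the individual costs. It is natural to ask whether there is a third class of learnable externalities, and what happens outside the learnable classes.
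\smallskip

We show that there is no third class and that, outside the two known ones, anything can happen. Fix an externality which is neither monotone nor potential, however slightly. For any vector field $f$ on $\R^k$, we find individual costs such that $k$ moments of the belief follow the equation $\dot z=f(z)$, up to a change of time scale and an arbitrarily small error on $f$. We prove this in two settings. The first is the one-period game of~\cite{BC2} with $\V[\nu]=\phi*\nu$, where the result applies for instance to every Gaussian kernel which is not centred at the origin. The second is the mean field game system, for which the coupling, the Hamiltonian, the viscosity and the initial distribution are all prescribed. There we only choose the horizon and an external potential.
\smallskip

Particular games in which fictitious play cycles or is chaotic are known from Shapley~\cite{Shapley} and van Strien and Sparrow~\cite{SS}. Universality theorems were proved by Smale~\cite{Smale} for competing species and by Andrade, Frongillo and Piliouras~\cite{AFP} for the replicator dynamics. In these works the interaction is designed for the purpose, whereas here it is given. Our mechanism is the following. A failure of monotonicity, exactly balanced by individual costs, creates a line of equilibria which stores a real number. A failure of symmetry allows one such number to act on another without being acted upon. We borrow two ideas: the perturbation of a linear system with a large kernel, from Pol\'a\v{c}ik~\cite{Pol}, and the approximation of vector fields by neural networks, from Funahashi and Nakamura~\cite{FN} and Vakulenko~\cite{Vak}. The new point is to build such networks out of a prescribed externality.
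\smallskip

Section~\ref{sec:main} contains the two models and the statements. In Section~\ref{sec:conv}, we recall why fictitious play converges in the monotone and potential cases. In Section~\ref{sec:net}, we reduce universality to a special class of vector fields and derive cycles and chaos from it. We prove universality for Cournot-Nash games in Section~\ref{sec:cn} and for mean field games in Section~\ref{sec:mfg}.
\smallskip

{\bf Notations:} For a compact metric space $Y$, the set $\PP(Y)$ of Borel probability measures carries the $1$-Wasserstein distance $\W_1$, which metrises the weak-$*$ topology. We write $\langle g,\nu\rangle:=\int g\dd\nu$. The flat torus is $\TT^d:=\R^d/\mathbb Z^d$, and $B_R$ is the closed Euclidean ball of radius $R$ centred at the origin.

\section{Learning by best replies: models and main results}\label{sec:main}

An externality $\V$ is \emph{monotone} if $\langle\V[\nu_1]-\V[\nu_0],\nu_1-\nu_0\rangle\ge0$ for all probability measures $\nu_0$, $\nu_1$. It is \emph{potential} if there is a functional $\E$ such that, for all $\nu_0$, $\nu_1$,
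\begin{equation}\label{pot}
\E[\nu_1]-\E[\nu_0]=\int_0^1\langle\V[(1-s)\nu_0+s\nu_1],\nu_1-\nu_0\rangle\dd s\;.
\end{equation}
In both models below, a game comes with a convex set of beliefs $\B$ and a continuous best-reply map $\T:\B\to\B$ whose fixed points are the equilibria. Given steps $\theta_n\in(0,1]$, the learning process is
\begin{equation}\label{learn}
\nu^{n+1}=(1-\theta_n)\,\nu^n+\theta_n\,\T\nu^n\;,\qquad \nu^0\in\B\;.
\end{equation}
The choice $\theta_n=1$ is the best-reply iteration of~\cite{BC2}, and $\theta_n=1/(n+1)$ is fictitious play.

\subsection{Cournot-Nash games}

We fix $d\ge1$ and a continuous integrable function $\phi:\R^d\to\R$ which vanishes at infinity. The externality is
\[
\V[\nu](y):=\phi*\nu(y)=\int\phi(y-y')\dd\nu(y')\;.
\]
A \emph{game with externality $\V$} consists of a compact metric space of types $X$, a distribution $\mu\in\PP(X)$, a compact set of actions $Y\subset\R^d$ and a cost $c\in\C(X\times Y)$. We require that there be no ties: for every $\nu\in\B:=\PP(Y)$ and $\mu$-a.e. $x$, the function $c(x,\cdot)+\V[\nu]$ has a single minimiser. The distribution of this minimiser is $\T\nu$. The map $\T$ is continuous by dominated convergence, and its fixed points are the action distributions of the Cournot-Nash equilibria.

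\subsection{Mean field games}

We fix $d\ge2$, a viscosity $\sigma>0$, an absolutely continuous $\mu\in\PP(\TT^d)$, and a smooth Hamiltonian $H$ on $\TT^d\times\R^d$ such that, for some $\Lambda\ge1$,
\[
\Lambda^{-1}\id\le D^2_{pp}H\le\Lambda\,\id\;,\qquad \nabla_yH\cdot p\ge-\Lambda(1+|p|^2)\;.
\]
The externality is any Lipschitz map $\V:\PP(\TT^d)\to\C^2(\TT^d)$. A \emph{game with externality $\V$} now consists of a horizon $T$ and a smooth external potential $V_0$ on $[0,T]\times\TT^d$. Beliefs are flows $\nu\in\B:=\C([0,T];\PP(\TT^d))$, and $\T\nu:=m$ is defined by
\begin{equation}\label{mfg}
\left\{\begin{array}{ll}
-\partial_tu-\sigma\Delta u+H(y,\nabla u)=V_0+\V[\nu_t]\;,& u(T,\cdot)=0\;,\\[1mm]
\partial_tm-\sigma\Delta m-{\rm div}\,(m\nabla_pH(y,\nabla u))=0\;,& m_0=\mu\;.
\end{array}\right.
\end{equation}
We use the following classical facts, see~\cite{CH,FS}. Replace $\V[\nu_t]$ by any $g\in\C([0,T];\C^2(\TT^d))$. Then $u$ is the value function of an agent who controls ${\rm d}y_t=v_t\dd t+\sqrt{2\sigma}\dd\mathsf B_t$, with $\mathsf B$ a Brownian motion, and minimises
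\begin{equation}\label{cost}
\EE\int_0^T\big(L(y_t,v_t)+V_0(t,y_t)+g(t,y_t)\big)\dd t\;,\quad L(y,v):=\sup_p\{-p\cdot v-H(y,p)\}\;.
\end{equation}
The measure $m_t$ is the law at time $t$ of the optimal process. The flow $m$ depends continuously on $g$, and stays in a compact subset of $\B$ when $g$ is bounded.

\subsection{The alternative}

\begin{defi}[Learnable externality]
The externality $\V$ is \emph{learnable} if, in every game with externality $\V$ and for every initial belief, all the cluster points of fictitious play are equilibria.
\end{defi}

\begin{defi}[Universal externality]\label{def:univ}
Fix the steps $(\theta_n)_n$. Let $f:\R^k\to\R^k$ be continuous and $R,\eps>0$. A game \emph{simulates $f$ on $B_R$ with precision $\eps$} if there are a continuous affine map $Z:\B\to\R^k$, an open set $\U\subset\B$ and a rate $\tau\in(0,\eps)$ such that:
\begin{itemize}
\item there is a continuous map $\Sigma:B_R\to\U$ with $Z\circ\Sigma=\id$,
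\item for every $\nu^0\in\U$, the statistics $z_n:=Z\nu^n$ of~\eqref{learn} satisfy
\begin{equation}\label{euler}
|z_{n+1}-z_n-\tau\theta_nf(z_n)|\le\eps\,\tau\theta_n\quad\mbox{as long as } z_0,\dots,z_n\in B_R\;.
\end{equation}
\end{itemize}
The externality $\V$ is \emph{universal} for $(\theta_n)_n$ if, for all $k$, $f$, $R$ and $\eps$, some game with externality $\V$ simulates $f$ on $B_R$ with precision $\eps$.
\end{defi}

In other words, learning is an Euler scheme for $\dot z=f(z)$, which can be started anywhere in $B_R$. If $f$ points strictly inwards on $\partial B_R$ and $\eps$ is small, a sequence starting in $B_R$ stays there, so that~\eqref{euler} holds for every $n$.

\begin{thm}[The alternative for Cournot-Nash games]\label{thm:cn}
Let $\V[\nu]=\phi*\nu$ and let $\hat\phi$ be the Fourier transform of $\phi$.
\begin{itemize}
\item[(i)] If ${\rm Re}\,\hat\phi\ge0$ or if $\phi$ is even, then $\V$ is learnable.
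\item[(ii)] Otherwise there is $\theta_*>0$, depending only on $\phi$, such that $\V$ is universal whenever $\limsup_n\theta_n<\theta_*$, in particular for fictitious play.
\end{itemize}
\end{thm}

\begin{thm}[The alternative for mean field games]\label{thm:mfg}
Let $d\ge2$ and let $\sigma$, $\mu$, $H$ and $\V$ be as above.
\begin{itemize}
\item[(i)] If $\V$ is monotone or potential, then it is learnable.
\item[(ii)] Otherwise $\V$ is universal for every sequence of steps in $(0,1]$, and the simulating game does not depend on this sequence.
\end{itemize}
\end{thm}

In the next statement, the statistics are interpolated linearly between consecutive steps.

\begin{coro}[Cycles and chaos]\label{coro:chaos}
Assume that $\V$ is universal for steps such that $\sum_n\theta_n=+\infty$.
\begin{itemize}
\item[(i)] There are a game with externality $\V$ and a non-empty open set of initial beliefs for which no cluster point of~\eqref{learn} is an equilibrium.
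\item[(ii)] There is a game with externality $\V$ and statistics $(z',a,b)\in\R^2\times\R\times\R$ with the following property. For every sequence of signs $(s_q)_{q\ge0}$, there is an initial belief for which $z'$ turns around the origin for ever, and $s_q\,a\ge1$ at the end of the $q$-th turn.
\end{itemize}
In particular, the conditions in Theorems~\ref{thm:cn}(i) and~\ref{thm:mfg}(i) are necessary and sufficient for learnability.
\end{coro}

Let us indicate the limits of these results. The rate $\tau$ is very small, and $V_0$ is large and depends on time. We treat neither mean field games in dimension one nor local congestion on a continuous space. Finally, in the one-period game the convolution structure cannot simply be dropped. Indeed, let $\V[\nu]=\langle\beta,\nu\rangle\,\alpha$ with $1$, $\alpha$, $\beta$ linearly independent continuous functions. This externality is neither monotone nor potential, but fictitious play reduces to a scalar mean-value iteration for $\langle\beta,\nu^n\rangle$, which converges by~\cite{FM}.

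\section{The monotone and potential cases: convergence}\label{sec:conv}

The argument of this section is that of~\cite{CH} in the potential case and of~\cite{Had} in the monotone case. We include it in a form which covers our two models.

\begin{proof}[Proof of Theorems~\ref{thm:cn}(i) and~\ref{thm:mfg}(i)]
The externality $\phi*\nu$ is monotone if ${\rm Re}\,\hat\phi\ge0$, by Bochner's theorem. If $\phi$ is even, it has the potential $\frac12\langle\phi*\nu,\nu\rangle$. We may thus treat both models together. For mean field games, brackets and $\E$ include an integration in time throughout this proof.

Let $\Psi(g)$ be the average minimal cost of the agents when $\V[\nu]$ is replaced by $g$. The function $\Psi$ is concave and Lipschitz for the uniform norm. It is G\^ateaux-differentiable at $\V[\nu]$, with derivative $\T\nu$. This follows from the absence of ties in the first model and from the continuity of $g\mapsto m$ in the second. Set $g^n:=\V[\nu^n]$, $m^n:=\T\nu^n$ and, for $n\ge1$,
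\[
a_n:=\frac1n\sum_{j<n}\big(\Psi(g^j)-\langle g^j,m^j\rangle\big)\;,\qquad e_n:=a_n+\langle g^n,\nu^n\rangle-\Psi(g^n)\;.
\]
These sequences are bounded. Since $\nu^n=\frac1n\sum_{j<n}m^j$, concavity gives
\begin{equation}\label{super}
a_n+\langle g,\nu^n\rangle\ge\Psi(g)\quad\mbox{for every } g\;,
\end{equation}
so that $e_n\ge0$. We also have
\begin{equation}\label{ident}
a_{n+1}+\langle g^n,\nu^{n+1}\rangle-\Psi(g^n)=(1-\theta_n)e_n\;.
\end{equation}

If $\V$ is potential, then~\eqref{pot} and~\eqref{ident} show that the increments of the bounded sequence $a_n+\E[\nu^n]$ are $-\theta_ne_n+O(\theta_n^2)$. Hence $\sum_n\theta_ne_n<+\infty$. Since $|e_{n+1}-e_n|=O(\theta_n)$ and $\sum_n\theta_n=+\infty$, it follows that $e_n\to0$.

If $\V$ is monotone, we use~\eqref{ident} and the concavity inequality at $g^{n+1}$ to get
\[
e_{n+1}\le(1-\theta_n)e_n+\langle g^{n+1}-g^n,\nu^{n+1}-m^n\rangle+\langle g^{n+1}-g^n,m^n-m^{n+1}\rangle\;.
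\]
The first bracket is non-positive because $\nu^{n+1}-m^n=-n(\nu^{n+1}-\nu^n)$. The second is $o(\theta_n)$. Indeed, the functions $(g^{n+1}-g^n)/\theta_n$ are bounded and equicontinuous in $y$, and $\T$ is uniformly continuous on a compact set containing the iterates. Again $e_n\to0$.

Let $\nu$ be a cluster point. Passing to the limit in~\eqref{super}, we see that $\nu$ is a supergradient of $\Psi$ at $\V[\nu]$. Thus $\nu=\T\nu$.
\end{proof}

\section{Universality: a reduction and two consequences}\label{sec:net}

We call \emph{network} a vector field on some $\R^N$ of the form
\begin{equation}\label{net}
F(z)=Wz+\big(g_1(z_1),\dots,g_N(z_N)\big)\;,
\end{equation}
where $W$ is a matrix and the $g_j$ are smooth functions of one variable. The next lemma adapts an idea of~\cite{FN,Vak}.

\begin{lem}[Networks are enough]\label{lem:net}
If every network can be simulated, on every ball and with every precision, by a game with externality $\V$, then $\V$ is universal.
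\end{lem}

\begin{proof}
Let $f$, $R$ and $\eps$ be given, and set $\varsigma(t):=t+\frac12\sin t$. Since $\varsigma(t)-\varsigma(t+\pi)=\sin t-\pi$, the span of the functions $z\mapsto\varsigma(\omega\cdot z+b)$ contains all real trigonometric sums, and is dense in $\C(B_R)$. Letting $\varsigma$ act componentwise, we find matrices $A$, $A'$ and a vector $b$ such that
\[
|f-Ah^*|\le\eps/2\ \mbox{ on }B_R\;,\qquad h^*(z):=\varsigma(A'z+b)\;.
\]
For a small $\delta>0$, consider the network
\[
F(z,h):=\big(\delta Ah,\ A'z+b-\varsigma^{-1}(h)\big)\;.
\]
Simulate it with precision $\delta^2$ on a ball containing $\{|z|\le R,\ |h-h^*(z)|\le1\}$. Denote by $\tau'$, $\U'$, $\Sigma'$ the objects of Definition~\ref{def:univ} and by $(z_n,h_n)$ the statistics. The second component of $F$ equals $-D(h-h^*(z))$, where $D$ is diagonal with entries in $[2/3,2]$. Hence, as long as $|z_n|\le R$ and $e_n:=h_n-h^*(z_n)$ satisfies $|e_n|\le1$,
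\[
|e_{n+1}|\le\big(1-\tfrac23\tau'\theta_n\big)|e_n|+C\delta\,\tau'\theta_n\;,
\]
with $C$ independent of $\delta$. For small $\delta$, the bound $|e_n|\le2C\delta$ therefore propagates, and it gives
\[
|z_{n+1}-z_n-\delta\tau'\theta_nf(z_n)|\le\delta\tau'\theta_n\big(\eps/2+2C\delta\|A\|+\delta\big)\;.
\]
We conclude by taking $\delta$ small, $\tau:=\delta\tau'$, $\U:=\U'\cap\{|h-h^*(z)|<2C\delta\}$ and $\Sigma(z):=\Sigma'(z,h^*(z))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:chaos}]
(i) Simulate $f_0(z):=(1-|z|^2)z+z^\perp$ on $B_2\subset\R^2$. By~\eqref{euler},
\[
|z_{n+1}|^2-|z_n|^2=2\tau\theta_n\big((1-|z_n|^2)|z_n|^2+O(\eps)\big)\;.
\]
For small $\eps$, the annulus $\{1/2<|z|<3/2\}$ is thus invariant, and in it the argument of $z_n$ increases by $\tau\theta_n(1+O(\eps))$ at each step. If $\nu^0\in\U$ and $Z\nu^0$ lies in the annulus, then
\[
|Z\T\nu^n-Z\nu^n|=|z_{n+1}-z_n|/\theta_n\ge\tau/4\quad\mbox{for all }n\;.
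\]
By continuity, no cluster point is a fixed point of $\T$.

(ii) Let $\chi_1$ and $\chi_2$ be smooth probability densities on the circle, supported in $(0,\pi)$ and $(\pi,2\pi)$ respectively. Take a smooth field on $\R^4$ which, for $|z'|\ge1/4$ and $\vartheta:=\arg z'$, is given by
\[
f(z',a,b)=\Big(f_0(z'),\ \tfrac\pi2\chi_1(\vartheta)\,(-b,a)+\chi_2(\vartheta)\,(20-b^2,0)\Big)\;.
\]
During one turn from $\vartheta=0$, its flow applies to $(a,b)$ a rotation and then a shear. The result is the H\'enon map $(a,b)\mapsto(20-a^2-b,a)$.

Simulate $f$ on $B_{50}$ from the beliefs $\Sigma((1,0),a_0,0)$, with $a_0\in I_0:=[-6,6]$. Place the $n$-th statistics at time $\tau\sum_{j<n}\theta_j$. Their interpolation solves $\dot z=f(z)+O(\eps)$, and $z'$ stays in the annulus. Call $(a_q,b_q)$ the value of $(a,b)$ after $q$ turns. By Gronwall's lemma, if $\eps$ is small and $|a_q|,|b_q|\le7$, then the next turn takes place inside $B_{50}$ and
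\[
|(a_{q+1},b_{q+1})-(20-a_q^2-b_q,a_q)|\le1\;.
\]
As $\vartheta$ is strictly increasing, these return values are continuous in $a_0$.

Suppose that, on a compact interval $I_q$, we have $|b_q|\le7$ and the range of $a_q$ contains $[-6,6]$. Choose a compact subinterval $I_{q+1}$ on which the range of $s_qa_q$ is exactly $[1,6]$. There $|b_{q+1}|\le7$, and $a_{q+1}$ takes a value at least $11$ and a value at most $-8$. The construction can thus be iterated, and any point of $\bigcap_qI_q$ gives the required belief.
\end{proof}

\section{Cournot-Nash games: universality by mirror pairs}\label{sec:cn}

We only need agents who hesitate between two actions.

\begin{lem}[Binary choices]\label{lem:bin}
Let $Y\subset\R^d$ be finite and $M>0$. For $e$ in a finite set $E$, let $d_e=\delta_{w_e}-\delta_{w'_e}$ with $w_e\ne w'_e$ in $Y$, and let $\psi_e:[-M,M]\to\R$ be continuous and non-decreasing. Set $\bar\nu:=\frac1{2|E|}\sum_e(\delta_{w_e}+\delta_{w'_e})$. For every small enough $r>0$, there is a game with action set $Y$ such that
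\[
\T(\bar\nu+r\rho)=\bar\nu+r\sum_{e\in E}\psi_e\big(-\langle\phi*\rho,d_e\rangle\big)\,d_e
\]
whenever $\bar\nu+r\rho\in\PP(Y)$ and the arguments of all the $\psi_e$ lie in $[-M,M]$.
\end{lem}

\begin{proof}
The types are the pairs $(e,t)\in E\times[-M-1,M+1]$. The index $e$ is uniformly distributed. Given $e$, the variable $t$ has a continuous distribution function which equals $\frac12+r|E|\psi_e$ on $[-M,M]$. We define $c((e,t),\cdot)+\phi*\bar\nu$ to be $rt$ at $w_e$, zero at $w'_e$, and $1+4\|\phi\|_\infty$ elsewhere. Against the belief $\bar\nu+r\rho$, the type $(e,t)$ chooses $w_e$ if $t<-\langle\phi*\rho,d_e\rangle$, and $w'_e$ if the opposite strict inequality holds. Ties are negligible and the formula follows.
\end{proof}

We refer to $e$ as a \emph{group} with dipole $d_e$ and response $\psi_e$. From now on, $\phi$ is not even and ${\rm Re}\,\hat\phi$ takes a negative value. By Bochner's theorem, there are distinct points $y_1,\dots,y_m$ such that the symmetric matrix
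\[
S:=\big(\phi(y_i-y_l)+\phi(y_l-y_i)\big)_{1\le i,l\le m}
\]
is not positive semi-definite. Take $m$ minimal. By interlacing, $S$ then has exactly one negative eigenvalue $-\lambda$, which is simple. Let $\xi$ be a corresponding unit eigenvector, the points being ordered so that $\xi_1\ne0$. Set
\[
\theta_*:=\frac{\lambda}{\lambda+\|S\|}\;,\qquad\alpha(y):=\sum_i\xi_i\,\phi(y-y_i)\;,\qquad\beta(y):=\sum_i\xi_i\,\phi(y_i-y)\;.
\]
The lack of symmetry enters through the following lemma only.

\begin{lem}[All signs are available]\label{lem:signs}
There is a finite set $Y_0\supset\{y_1,\dots,y_m\}$ such that every vector of $\R^2$ is a non-negative combination of the vectors $(\alpha(y),\beta(y))$ and $(-\beta(y),-\alpha(y))$, $y\in Y_0$.
\end{lem}

\begin{proof}
The function $\alpha-\beta$ is the convolution of $\sum_i\xi_i\delta_{y_i}$ with the odd, non-zero function $\phi-\phi(-\,\cdot)$. Its integral therefore vanishes. It is not identically zero, since its Fourier transform is the product of a non-zero continuous function and a non-zero trigonometric sum, whose zero set has empty interior. Hence $\alpha-\beta$ is positive at some $y_+$ and negative at some $y_-$. Take $Y_0:=\{y_1,\dots,y_m,y_+,y_-\}$.

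The two vectors attached to $y$ add up to $(\alpha-\beta)(y)\,(1,-1)$, so that the generated cone contains the line $\R(1,-1)$. Since $(\alpha+\beta)(y_1)=-\lambda\xi_1\ne0$, the two vectors attached to $y_1$ lie strictly on opposite sides of this line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cn}(ii)]
By Lemma~\ref{lem:net}, it is enough to simulate a network~\eqref{net} on a ball $B_R\subset\R^N$.
\smallskip

\emph{Step 1: the cells.} The set $Y$ consists of $2N$ distant clusters $o_{j,\pm}\pm Y_0$, $1\le j\le N$. We denote the point $o_{j,\pm}\pm y$ by $(j,\pm,y)$. The two clusters with index $j$, which are mirror images of each other, form the $j$-th \emph{cell}. For a signed measure $\rho$ on $Y$, set
\[
\Phi\rho\,(j,\pm,y):=\sum_{y'\in Y_0}\phi\big(\pm(y-y')\big)\,\rho(j,\pm,y')\;.
\]
The operator $\Phi$ does not depend on the centres $o_{j,\pm}$. It is the limit of $\rho\mapsto\phi*\rho$ as their mutual distances tend to infinity. The centres will be chosen in Step~3.

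Let $d_{ji}:=\delta_{(j,+,y_i)}-\delta_{(j,-,y_i)}$ and $\Xi_j:=\sum_i\xi_id_{ji}$. The mirror symmetrises the interaction between these dipoles: $\langle\Phi d_{jl},d_{ji}\rangle=S_{il}$. On measures of zero mass, define
\[
\mathcal L\rho:=-\frac1\lambda\sum_{j,i}\langle\Phi\rho,d_{ji}\rangle\,d_{ji}\;,\qquad Z_j\rho:=-\frac1\lambda\langle\Phi\rho,\Xi_j\rangle\;.
\]
From $S\xi=-\lambda\xi$ we get
\[
Z_jd_{li}=\delta_{jl}\,\xi_i\;,\qquad Z_j\Xi_l=\delta_{jl}\;,\qquad \mathcal L\Xi_j=\Xi_j\;,\qquad Z\mathcal L=Z\;.
\]
Every $\rho$ is thus uniquely written $\rho=\sum_jz_j\Xi_j+v$ with $z=Z\rho$ and $v\in\ker Z$, and $\mathcal L$ preserves this splitting. The range of $\mathcal L$ lies in the span of the $d_{ji}$, on which its matrix has $N$ diagonal blocks equal to $-S/\lambda$. Consequently, the spectrum of $\mathcal L$ on $\ker Z$ lies in $[-\|S\|/\lambda,0]$, and that of $(1-\theta_*)\id+\theta_*\mathcal L$ lies in $[0,1)$. The latter operator is then a strict contraction for some norm on $\ker Z$. By convexity, there is $\kappa>0$ such that, for this norm,
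\begin{equation}\label{contr}
|(1-\theta)v+\theta\mathcal Lv|\le(1-\kappa\theta)|v|\quad\mbox{for }v\in\ker Z,\ 0\le\theta\le\theta_*\;.
\end{equation}

\emph{Step 2: the groups.} For a point $w$ of the $j$-th cell, let
\[
a(w):=\Phi\Xi_j(w)\;,\qquad b(w):=\langle\Phi\delta_w,\Xi_j\rangle\;.
\]
The first number measures how $z_j$ is felt at $w$, and the second how mass placed at $w$ acts on $z_j$. The pair $(a,b)$ equals $(\alpha(y),\beta(y))$ at $(j,+,y)$ and $(-\beta(y),-\alpha(y))$ at $(j,-,y)$.

Fix an ordered pair $j\ne l$. Lemma~\ref{lem:signs} provides non-negative weights $\gamma_w$ on the $j$-th cell and $\gamma'_{w'}$ on the $l$-th cell such that
\[
\sum_w\gamma_w\,(a,b)(w)=(0,1)\;,\qquad\sum_{w'}\gamma'_{w'}\,(a,b)(w')=(-W_{jl},0)\;.
\]
Let $\eta>0$ be small. For each pair $(w,w')$, we create a group with dipole $\delta_w-\delta_{w'}$ and response $t\mapsto\eta\lambda\gamma_w\gamma'_{w'}\,t$. Let us compute its term in Lemma~\ref{lem:bin} at $\rho=\sum_iz_i\Xi_i$, with $\Phi\rho$ in place of $\phi*\rho$. The argument is $t=a(w')z_l-a(w)z_j$, and the image of the term under $Z$ has components
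\[
-\eta\gamma_w\gamma'_{w'}\,b(w)\,t\ \mbox{ in position }j\;,\qquad \eta\gamma_w\gamma'_{w'}\,b(w')\,t\ \mbox{ in position }l\;,
\]
the others being zero. After summation over $(w,w')$, the coefficient of $z_l$ in position $j$ is $\eta W_{jl}$, and the coefficient of $z_j$ in position $l$ vanishes. Doing this for all ordered pairs, we obtain the total contribution $\eta W'z$, where $W'$ is independent of $\eta$ and differs from $W$ on the diagonal only.

Set $\tilde g_j(t):=g_j(t)+(W_{jj}-W'_{jj})t$. We add one group for each dipole $d_{ji}$, with response $t/\lambda$ if $i\ge2$, and
\[
\frac t\lambda+\frac\eta{\xi_1}\,\tilde g_j\Big(\frac t{\lambda\xi_1}\Big)\quad\mbox{if }i=1\;.
\]
The terms $t/\lambda$ add up to $\mathcal L\rho$. At $\rho=\sum_lz_l\Xi_l$, the argument for $d_{j1}$ is $\lambda\xi_1z_j$, so that the extra term contributes $\eta\tilde g_j(z_j)$ to $Z_j$.
\smallskip

\emph{Step 3: the dynamics.} Choose $M$, independent of $\eta$ and of the centres, which bounds all the arguments on the set $\{|z|\le R,\ |v|\le1\}$. For small $\eta$, all the responses are non-decreasing on $[-M,M]$. Given $\eta$, we place the clusters so far apart that $\rho\mapsto\phi*\rho$ is within $\eta^2$ of $\Phi$. We then apply Lemma~\ref{lem:bin}, with $r$ so small that $\Sigma(z):=\bar\nu+r\sum_jz_j\Xi_j$ is non-negative for $z\in B_R$.

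In the variable $\rho=(\nu-\bar\nu)/r$ and on the above set, the best-reply map is
\[
\rho\mapsto\mathcal L\rho+\eta\,\mathcal N(\rho)+O(\eta^2)\;,\qquad\mbox{with}\quad Z\mathcal N\Big(\sum_jz_j\Xi_j\Big)=F(z)\;.
\]
Here $\mathcal N$ is Lipschitz and, like all the constants below, does not depend on $\eta$. Denoting by $z_n\in\R^N$ and $v_n$ the two components of the $n$-th iterate of~\eqref{learn}, we get
\begin{align*}
z_{n+1}&=z_n+\eta\theta_n\big(F(z_n)+O(|v_n|+\eta)\big)\;,\\
v_{n+1}&=(1-\theta_n)v_n+\theta_n\mathcal Lv_n+O(\eta\theta_n)\;.
\end{align*}
Let $\U:=\{|v|<\eta\}$, and let $n_0$ be such that $\theta_n\le\theta_*$ for $n\ge n_0$. We use $|v_{n+1}|\le C(|v_n|+\eta)$ for $n<n_0$, and~\eqref{contr} afterwards. By induction, for small $\eta$ and $\nu^0\in\U$, we have $|v_n|\le C'\eta\le1$ as long as $z_0,\dots,z_n\in B_R$. Hence~\eqref{euler} holds for $F$, with $\tau=\eta$ and precision $O(\eta)$.
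\end{proof}

The same proof applies to summable kernels on the lattice $\mathbb Z^d$. There, a linear congestion cost with respect to the counting measure only modifies $\phi(0)$, and is covered by the alternative.

\section{Mean field games: universality by menus}\label{sec:mfg}

The coupling now has no invariance, and we use successive periods of time instead of distant clusters. A \emph{schedule} is a map $\rho:[0,1)\to\PP(\TT^d)$ which is constant on each interval $[s_{l-1},s_l)$ of a finite subdivision $0=s_0<\dots<s_\ell=1$. We identify a belief $\nu$ with the map $s\mapsto\nu_{Ts}$, and compare beliefs and schedules by the jointly convex distance
\[
\dist(\rho,\rho'):=\int_0^1\W_1(\rho_s,\rho'_s)\dd s\;.
\]

\subsection{The forces generated by the externality}

Let $Q\subset\R^N$ be a closed ball centred at the origin. Consider a family of schedules on a common subdivision which is affine in $z\in Q$, that is $\rho^z=\rho^0+\sum_jz_j\xi^j$. Its \emph{force} $\F:Q\to\R^N$ is defined by
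\[
\F_j(z):=\int_0^1\langle\V[\rho^z_s],\xi^j_s\rangle\dd s\;.
\]
Let $\K$ be the closure in $\C(Q;\R^N)$ of the set of maps $\kappa\F+c$, where $\F$ is a force, $\kappa>0$ and $c\in\R^N$. Concatenating two families in time produces any convex combination of their forces. Hence $\K$ is a closed convex cone. We identify matrices with linear maps on $Q$.

\begin{lem}[Perturbations of pure attraction]\label{lem:cone}
If $\V$ is neither monotone nor potential then, for every $N\times N$ matrix $W$ and every small enough $\eta>0$, the map $-\id-\eta W$ belongs to $\K$.
\end{lem}

\begin{proof}
Given probability measures $\nu_0,\dots,\nu_k$ and $t$ in the unit simplex of $\R^k$, set
\[
\nu(t):=\nu_0+\sum_it_i(\nu_i-\nu_0)\;,\qquad\chi_i(t):=\langle\V[\nu(t)],\nu_i-\nu_0\rangle\;.
\]
The field $\chi$ is Lipschitz. Suppose that it is differentiable at an interior point $t^0$, with Jacobian matrix $A$, and let $P$ be a $k\times N$ matrix. For small $r>0$, the constant schedules $\nu(t^0+rPz)$ have the force $rP^\top\chi(t^0+rPz)$. Subtracting the value at $z=0$, dividing by $r^2$ and letting $r\to0$, we obtain $P^\top AP\in\K$.

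As $\V$ is not monotone, there is a choice with $k=1$ such that $\chi(1)<\chi(0)$. Then $A<0$ at some point. It follows that $\K$ contains all the matrices $-\omega\otimes\omega$, hence all symmetric negative semi-definite matrices.

As $\V$ is not potential, there is a choice with $k=2$ for which $\chi$ has non-zero circulation around the simplex. Otherwise, the right-hand side of~\eqref{pot} with $\nu_0$ fixed would define a potential. By the theorems of Green and Rademacher, $A$ is non-symmetric at some point. If $P$ has rows $\omega$ and $\omega'$, the antisymmetric part of $P^\top AP$ is a fixed non-zero multiple of $\omega\otimes\omega'-\omega'\otimes\omega$. Sums of such matrices exhaust the antisymmetric matrices. So there is a matrix $M\in\K$ such that $M+W$ is symmetric. For small $\eta$,
\[
-\id-\eta W=\eta M-\big(\id+\eta(M+W)\big)
\]
is then the sum of two elements of $\K$.
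\end{proof}

\subsection{Implementation of a menu by an external potential}

We now show that $V_0$ can restrict the population to any finite menu of schedules, offered at prescribed prices. A \emph{bump} is a function $\zeta(t,y)=\zeta_0(|y-\gamma(t)|)$, where $\gamma$ is a Lipschitz curve in $\TT^d$. The profile $\zeta_0$ is smooth, equals $1$ on $[0,r_1]$, vanishes on $[r_2,\infty)$ and has negative derivative in between, with $0<r_1<r_2<1/2$. The set $\{\zeta=1\}$ is the \emph{core} of the bump.

\begin{lem}[Traps]\label{lem:trap}
Let $\zeta$ be a bump. Assume that, on a time interval $I$, the control satisfies
\[
v_t\cdot\nabla\zeta(t,y_t)\ge K|\nabla\zeta(t,y_t)|^2-a_t|\nabla\zeta(t,y_t)|\;,\qquad\EE\int_Ia_t^2\dd t\le A\;.
\]
Then $\EE\,\zeta(t,y_t)\ge\EE\,\zeta(s,y_s)-o(1)$ for all $s\le t$ in $I$. The error tends to $0$ as $K\to\infty$, at a rate which depends only on $d$, $\sigma$, $\zeta_0$ and upper bounds for $\Lip(\gamma)$, $|I|$ and $A$.
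\end{lem}

\begin{proof}
We have $|\partial_t\zeta|\le\Lip(\gamma)|\nabla\zeta|$. By It\^o's formula and Young's inequality,
\[
\frac{\rm d}{{\rm d}t}\EE\,\zeta(t,y_t)\ge\min_{\TT^d}\Big(\frac K2|\nabla\zeta|^2+\sigma\Delta\zeta\Big)-\frac1{2K}\EE\,(a_t+\Lip(\gamma))^2\;.
\]
The minimum does not depend on $t$ or $\gamma$. Since $\Delta\zeta=0$ wherever $\nabla\zeta=0$, it tends to $0$ by Dini's theorem.
\end{proof}

\begin{prop}[Menus]\label{prop:menu}
Let $\rho^1,\dots,\rho^q$ be schedules on a common subdivision and $\pi_1,\dots,\pi_q\in\R$. For a schedule $\rho$ on this subdivision, set
\[
C_i(\rho):=\pi_i+\int_0^1\langle\V[\rho_s],\rho^i_s\rangle\dd s\;.
\]
For every $\eps>0$, there are $T$ and $V_0$ with the following property. For every belief $\nu$, there is a probability vector $(p_i)_i$ such that
\begin{equation}\label{menu1}
\dist\Big(\T\nu,\sum_ip_i\rho^i\Big)\le\eps
\end{equation}
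and, for every schedule $\rho$ on the subdivision,
\begin{equation}\label{menu2}
\sum_ip_iC_i(\rho)\le\min_iC_i(\rho)+\eps+2\Lip(\V)\,\dist(\nu,\rho)\;.
\end{equation}
\end{prop}

\begin{proof}
It is enough to obtain these inequalities with $O(\eps)$ instead of $\eps$, with constants depending only on $d$, $\V$ and the prices. We split the population into small groups, and offer each group one track for each item of the menu.
\smallskip

\emph{Step 1: groups and tracks.} Let $\rho^{il}$ be the value of $\rho^i$ on $[s_{l-1},s_l)$. Choose a smooth $1$-periodic curve $\Gamma_{il}$ whose occupation measure over a period is within $\eps$ of $\rho^{il}$. It suffices to let it rest successively at the atoms of a discrete approximation. By Vitali's covering theorem, there are small disjoint closed balls $\Omega_1,\dots,\Omega_J$ of positive $\mu$-measure and total measure at least $1-\eps$. Their normalised masses $m_j:=\mu(\Omega_j)/\sum_{j'}\mu(\Omega_{j'})$ can be made as small as we wish.

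Let $\Pi$ be the compact set of non-negative arrays $(p_{ij})$ with $\sum_ip_{ij}=1$ for all $j$. For $p\in\Pi$ and $\Theta\in\TT^J$, set
\[
\delta_l(p,\Theta):=\W_1\Big(\sum_{i,j}m_jp_{ij}\,\delta_{\Gamma_{il}(\Theta_j)},\ \sum_{i,j}m_jp_{ij}\,\rho^{il}\Big)\;.
\]
If $\Theta$ is uniformly distributed and $\varphi$ is $1$-Lipschitz, the variance of $\sum_{i,j}m_jp_{ij}\varphi(\Gamma_{il}(\Theta_j))$ is at most $d\max_jm_j$. Modulo constants, the $1$-Lipschitz functions have a finite $\eps$-net. We can therefore fix the balls so that $\EE\,\delta_l(p,\Theta)=O(\eps)$ for all $p$ and $l$. By Weyl's criterion, the closed curve $t\mapsto(\omega t,\omega^2t,\dots,\omega^Jt)$ equidistributes in $\TT^J$ as the integer $\omega$ tends to infinity. Since the $\delta_l$ are continuous, we can fix $\omega$ such that
\begin{equation}\label{lln}
\int_0^1\delta_l\big(p,(\omega t,\dots,\omega^Jt)\big)\dd t=O(\eps)\quad\mbox{for all }p\in\Pi\mbox{ and all }l\;.
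\end{equation}

Let $T$ be a large integer, $t_0:=4$ and $t_l:=\lfloor Ts_l\rfloor$ for $l\ge1$. The track $\gamma_{ij}$ stays at the centre of $\Omega_j$ on $[0,4]$, and equals $\Gamma_{il}(\omega^jt)$ on $[t_{l-1}+1,t_l]$. On the remaining unit intervals we join these pieces smoothly. By periodicity, the joining arcs can be chosen independently of $T$. The range of $\gamma_{ij}-\gamma_{i'j'}$ is then a finite union of compact smooth arcs, which does not depend on $T$. It is negligible because $d\ge2$.

We translate each track by a generic small vector, of length less than $\eps$, and keep the same notation. There is then $r\in(0,\eps)$, \emph{independent of $T$}, such that distinct tracks are at all times more than $2r$ apart, and the ball of radius $r$ around $\gamma_{ij}(0)$ lies in $\Omega_j$.
\smallskip

\emph{Step 2: the external potential.} Let $\zeta_j$ be time-independent bumps with disjoint supports, the core of $\zeta_j$ being a neighbourhood of $\Omega_j$. Let $\zeta_{ij}$ be a bump along $\gamma_{ij}$ with radii $r/2$ and $r$. We take three smooth non-negative functions of time:
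\begin{itemize}
\item $\chi_0$ equals $1$ on $[0,3]$ and vanishes on $[4,T]$,
\item $\chi_1$ equals $1$ on $[2,T-1]$, and vanishes on $[0,1]$ and at $T$,
\item $\chi_2$ is a probability density supported in $(2,3)$.
\end{itemize}
For a large $K$, set
\begin{gather*}
\bar u:=-K\Big(\chi_0\sum_j\zeta_j+\chi_1\sum_{i,j}\zeta_{ij}\Big)\;,\qquad P:=\frac T\eps\,\chi_2\sum_j\Big(\zeta_j-\sum_i\zeta_{ij}\Big)\ge0\;,\\
V_0:=-\partial_t\bar u-\sigma\Delta\bar u+H(y,\nabla\bar u)+P+\sum_{i,j}\pi_i\zeta_{ij}\;.
\end{gather*}
Fix a belief $\nu$. By It\^o's formula for $\bar u$, minimising~\eqref{cost} amounts to minimising
\[
\mathcal J(v):=\frac1T\,\EE\int_0^T\Big(D+P+\sum_{i,j}\pi_i\zeta_{ij}+\V[\nu_t]\Big)\dd t\;,
\]
where $D:=L(y,v)+v\cdot\nabla\bar u+H(y,\nabla\bar u)$. With $b:=-\nabla_pH(y,\nabla\bar u)$, we have
\[
\frac1{2\Lambda}|v-b|^2\le D\le\frac\Lambda2|v-b|^2\;.
\]
Let $\zeta$ be either $\zeta_j$ on $[0,3]$ or $\zeta_{ij}$ on $[2,T-1]$. Wherever $\nabla\zeta\ne0$, we have $\nabla\bar u=-K\nabla\zeta$. With $C_0:=\max|\nabla_pH(\cdot,0)|$, this gives
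\begin{equation}\label{inward}
b\cdot\nabla\zeta\ge\frac K\Lambda|\nabla\zeta|^2-C_0|\nabla\zeta|\;.
\end{equation}
In the next two steps, $j$ is fixed and $y_0$ is distributed according to $\mu$ conditioned on $\Omega_j$. All the estimates are uniform in $\nu$. We set
\[
c_{ij}:=\pi_i+\frac1T\int_0^T\V[\nu_t](\gamma_{ij}(t))\dd t\;.
\]

\emph{Step 3: every track can be followed.} Fix $i$. Given $y_0$, let $\zeta^*$ be a bump whose centre moves in a straight line from $y_0$ to $\gamma_{ij}(0)$ during $[0,1]$ and rests there during $[1,2]$. Its profile is independent of $y_0$, $T$ and $K$. We take it so narrow that the support of $\zeta^*$ lies in the core of $\zeta_j$ and, during $[1,2]$, in the core of $\zeta_{ij}$. On this support $\nabla\bar u=0$, so that $|b|\le C_0$.

Use the feedback $v=b+K_0\nabla\zeta^*$ on $[0,2]$ and $v=b$ afterwards. By Lemma~\ref{lem:trap}, applied conditionally on $y_0$, we can fix $K_0$ independently of $T$ and $K$ so that
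\[
\EE\,\zeta_{ij}(2,y_2)\ge\EE\,\zeta^*(2,y_2)\ge1-\eps^2\;.
\]
We now fix $T$ so large that $\Lambda K_0^2\|\nabla\zeta^*\|_\infty^2+\ell+5\le\eps T$. By~\eqref{inward} and Lemma~\ref{lem:trap}, for large $K$ we have $\EE\,\zeta_{ij}(t,y_t)\ge1-2\eps^2$ on $[2,T-1]$. The terms $D$ and $P$ thus contribute at most $\eps$ and $2\eps$ to $\mathcal J$, and the other two contribute $c_{ij}+O(\eps)$. Therefore
\begin{equation}\label{upper}
\min\mathcal J\le\min_ic_{ij}+O(\eps)\;.
\end{equation}

\emph{Step 4: optimal agents follow the tracks.} Let $v$ be the optimal control. The terms $D$ and $P$ are non-negative and the other two are bounded, so~\eqref{upper} gives
\begin{equation}\label{apriori}
\frac1{\Lambda T}\,\EE\int_0^T|v-b|^2\dd t=O(1)\;,\qquad\int_2^3\chi_2\,\EE\Big(\zeta_j-\sum_i\zeta_{ij}\Big)(t,y_t)\dd t=O(\eps)\;.
\end{equation}
By~\eqref{inward}, Lemma~\ref{lem:trap} applies with $a_t=C_0+|v-b|$ to $\zeta_j$ on $[0,3]$ and to each $\zeta_{ij}$ on $[2,T-1]$, with a bound $A$ independent of $K$. We fix $K$ so large that all the errors are at most $\eps/q$.

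Then $\EE\,\zeta_j(y_t)\ge1-\eps$ on $[0,3]$. By~\eqref{apriori}, there is $t_*\in(2,3)$ such that $\sum_i\EE\,\zeta_{ij}(t_*,y_{t_*})\ge1-O(\eps)$. The numbers $\tilde p_i:=(\EE\,\zeta_{ij}(t_*,y_{t_*})-\eps/q)_+$ thus satisfy
\[
\sum_i\tilde p_i\ge1-O(\eps)\;,\qquad\EE\,\zeta_{ij}(t,y_t)\ge\tilde p_i\quad\mbox{for }t\in[3,T-1]\;.
\]
Set $p_{ij}:=\tilde p_i/\sum_{i'}\tilde p_{i'}$. The bumps along the tracks have disjoint supports of radius less than $\eps$. Hence, for $t\in[3,T-1]$,
\begin{equation}\label{law}
\W_1\Big({\rm law}(y_t),\sum_ip_{ij}\,\delta_{\gamma_{ij}(t)}\Big)=O(\eps)\;,
\end{equation}
and the expected price at time $t$ is $\sum_ip_{ij}\pi_i+O(\eps)$. Dropping $D$ and $P$ from $\mathcal J(v)$ and using~\eqref{upper}, we obtain
\begin{equation}\label{opt}
\sum_ip_{ij}\,c_{ij}\le\min_ic_{ij}+O(\eps)\;.
\end{equation}

\emph{Step 5: conclusion.} Set $p_i:=\sum_jm_jp_{ij}$. The agents starting outside the balls $\Omega_j$ have mass at most $\eps$. The intervals $[0,4]$, $[T-1,T]$ and the joining intervals make up a fraction at most $\eps$ of the horizon. Hence~\eqref{menu1} follows from~\eqref{law} and~\eqref{lln}. If $\rho$ is a schedule on the subdivision, the choice of the curves $\Gamma_{il}$ gives
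\[
|c_{ij}-C_i(\rho)|\le\Lip(\V)\,\dist(\nu,\rho)+O(\eps)\;.
\]
Averaging~\eqref{opt} with the weights $m_j$ then yields~\eqref{menu2}.
\end{proof}

\subsection{Simulation of a network}

\begin{proof}[Proof of Theorem~\ref{thm:mfg}(ii)]
By Lemma~\ref{lem:net}, whose construction does not involve the steps, it is enough to simulate a network~\eqref{net} on $B_R$ by a game independent of $(\theta_n)_n$. Write $F(z)=Wz+\nabla G(z)$ with $G$ smooth, and let $Q:=B_{R+2}$. The constants in $O(\cdot)$ now depend only on $W$, $G$ and $R$.

For small $\eta$, Lemma~\ref{lem:cone} provides an affine family $(\rho^z)_{z\in Q}$, a number $\kappa>0$ and a vector $c$ such that
\begin{equation}\label{force}
|\kappa\F(z)+c+z+\eta Wz|\le\eta^2\quad\mbox{on }Q\;.
\end{equation}
In particular $\F(z)\ne\F(0)$ when $|z|=1$, so that the $\xi^j$ are linearly independent as measures on $[0,1]\times\TT^d$. Choose smooth functions $\varphi^j$ dual to them and set
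\[
Z_j\nu:=\int_0^1\langle\varphi^j(s,\cdot),\nu_{Ts}-\rho^0_s\rangle\dd s\;.
\]
Then $Z\rho^z=z$, and $Z$ is Lipschitz for $\dist$ with a constant independent of $T$.

We define the price $\pi(z')$ of the schedule $\rho^{z'}$ by
\[
\kappa\,\pi(z'):=\tfrac12|z'|^2-\eta\,G(z')+c\cdot z'\;.
\]
Against the schedule $\rho^z$, the total cost of $\rho^{z'}$ is, up to the factor $1/\kappa$ and a term independent of $z'$,
\[
C_z(z'):=\tfrac12|z'|^2-\eta\,G(z')+z'\cdot\big(\kappa\F(z)+c\big)\;.
\]
For small $\eta$, we have $D^2C_z\ge\frac12\id$ on $Q$. If $|z|\le R+1$, then by~\eqref{force} the minimiser $z^*$ of $C_z$ on $Q$ is interior, and its first-order condition gives
\begin{equation}\label{zstar}
z^*=z+\eta Wz+\eta\nabla G(z^*)+O(\eta^2)=z+\eta F(z)+O(\eta^2)\;.
\end{equation}

Let $\delta>0$ be much smaller than $\eta$. Below, $C$ denotes constants which may depend on $\eta$ but not on $\delta$. Take a finite $\delta$-net $(z^i)_i$ of $Q$, and apply Proposition~\ref{prop:menu} with precision $\delta$ to the schedules $\rho^{z^i}$ and the prices $\pi(z^i)$. The set
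\[
\U:=\{\nu\in\B\;:\;\dist(\nu,\rho^z)<2\delta\mbox{ for some }z\in Q\}
\]
is open and convex. By~\eqref{menu1} it contains every best reply, so it is invariant under~\eqref{learn} for all steps. Replacing the jumps of $\rho^z$ by linear interpolations on short intervals, we get beliefs $\tilde\rho^z\in\U$ which are affine in $z$ and satisfy $|Z\tilde\rho^z-z|\le C\delta$ on $Q$. For small $\delta$, the affine map $z\mapsto Z\tilde\rho^z$ is invertible and its inverse maps $B_R$ into $Q$. This provides the map $\Sigma$.

Finally, let $\nu\in\U$ with $Z\nu\in B_R$, and let $z\in Q$ satisfy $\dist(\nu,\rho^z)<2\delta$. Then $|Z\nu-z|\le C\delta$, and in particular $|z|\le R+1$. Let $(p_i)_i$ be given by Proposition~\ref{prop:menu} and set $\bar z:=\sum_ip_iz^i$. By~\eqref{menu1}, $|Z\T\nu-\bar z|\le C\delta$. By Jensen's inequality and~\eqref{menu2},
\[
C_z(\bar z)\le\sum_ip_i\,C_z(z^i)\le C_z(z^*)+C\delta\;,
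\]
so that $|\bar z-z^*|\le C\sqrt\delta$ by strong convexity. We choose $\delta$ so that all these errors are at most $\eta^2$. Then~\eqref{zstar} gives
\[
Z\T\nu=Z\nu+\eta F(Z\nu)+O(\eta^2)\;.
\]
Since $Z$ is affine, this is~\eqref{euler} for $F$, with $\tau=\eta$ and precision $O(\eta)$, whatever the steps.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AFP} G. P. Andrade, R. Frongillo and G. Piliouras, \emph{Learning in matrix games can be arbitrarily complex}, Proc. 34th Conference on Learning Theory, 2021.

\bibitem{Aumann} R. J. Aumann, \emph{Markets with a continuum of traders}, Econometrica, 32 (1964), pp.~39--50.

\bibitem{BZ} J. Backhoff-Veraguas and X. Zhang, \emph{Dynamic Cournot-Nash equilibrium: the non-potential case}, arXiv:2202.13813.

\bibitem{BC1} A. Blanchet and G. Carlier, \emph{Optimal transport and Cournot-Nash equilibria}, Math. Oper. Res., 41 (2016), pp.~125--145.

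\bibitem{BC2} A. Blanchet and G. Carlier, \emph{Remarks on existence and uniqueness of Cournot-Nash equilibria in the non-potential case}, Math. Financ. Econ., 8 (2014), pp.~417--433.

\bibitem{Brown} G. W. Brown, \emph{Iterative solution of games by fictitious play}, in Activity Analysis of Production and Allocation, Wiley, 1951, pp.~374--376.

\bibitem{CH} P. Cardaliaguet and S. Hadikhanloo, \emph{Learning in mean field games: the fictitious play}, ESAIM Control Optim. Calc. Var., 23 (2017), pp.~569--591.

\bibitem{DFFN} J. Dianetti, G. Ferrari, M. Fischer and M. Nendel, \emph{Submodular mean field games: existence and approximation of solutions}, Ann. Appl. Probab., 31 (2021), pp.~2538--2566.

\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{FM} R. L. Franks and R. P. Marzec, \emph{A theorem on mean-value iterations}, Proc. Amer. Math. Soc., 30 (1971), pp.~324--326.

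\bibitem{FN} K. Funahashi and Y. Nakamura, \emph{Approximation of dynamical systems by continuous time recurrent neural networks}, Neural Networks, 6 (1993), pp.~801--806.

\bibitem{Had} S. Hadikhanloo, \emph{Learning in anonymous nonatomic games with applications to first-order mean field games}, arXiv:1704.00378.

\bibitem{HS} J. Hofbauer and W. H. Sandholm, \emph{Stable games and their dynamics}, J. Econom. Theory, 144 (2009), pp.~1665--1693.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--251.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{MasColell} A. Mas-Colell, \emph{On a theorem of Schmeidler}, J. Math. Econom., 13 (1984), pp.~201--206.

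\bibitem{Meynard} C. Meynard, \emph{Learning controls in mean field games: the fictitious play and related gradient descent}, arXiv:2610.06292.

\bibitem{Perrin} S. Perrin, J. P\'erolat, M. Lauri\`ere, M. Geist, R. \'Elie and O. Pietquin, \emph{Fictitious play for mean field games: continuous time analysis and applications}, Advances in Neural Information Processing Systems, 33 (2020).

\bibitem{Pol} P. Pol\'a\v{c}ik, \emph{Complicated dynamics in scalar semilinear parabolic equations in higher space dimension}, J. Differential Equations, 89 (1991), pp.~244--271.

\bibitem{Schmeidler} D. Schmeidler, \emph{Equilibrium points of nonatomic games}, J. Stat. Phys., 7 (1973), pp.~295--300.

\bibitem{Shapley} L. S. Shapley, \emph{Some topics in two-person games}, in Advances in Game Theory, Princeton University Press, 1964, pp.~1--28.

\bibitem{Smale} S. Smale, \emph{On the differential equations of species in competition}, J. Math. Biol., 3 (1976), pp.~5--7.

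\bibitem{SS} S. van Strien and C. Sparrow, \emph{Fictitious play in $3\times3$ games: chaos and dithering behaviour}, Games Econom. Behav., 73 (2011), pp.~262--286.

\bibitem{Vak} S. A. Vakulenko, \emph{Dissipative systems generating any structurally stable chaos}, Adv. Differential Equations, 5 (2000), pp.~1139--1178.

\end{thebibliography}
\end{document}
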